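\documentclass[12pt,a4paper]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumitem,array,caption,float}

\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\Prob}{{\mathbb{P}}}
\newcommand{\xx}{{\mathcal{X}}}
\newcommand{\hh}{{\mathcal{H}}}
\newcommand{\jj}{{\mathcal{J}}}
\newcommand{\la}{{\lambda}}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\hT}{{\widehat{T}}}
\newcommand{\hF}{{\widehat{F}}}
\newcommand{\hV}{{\widehat{V}}}
\newcommand{\hpsi}{{\widehat{\psi}}}
\newcommand{\hPsi}{{\widehat{\Psi}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ra}[1]{\renewcommand{\arraystretch}{#1}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}

\begin{document}

\title{When are Monte Carlo wavelets\\ a frame for the whole space?}
\author{Claude}
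\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monte Carlo wavelets built on $N$ random points span a finite-dimensional part of a reproducing kernel Hilbert space. We let the sample grow with the scale, computing scale $j$ from the first $N_j$ points of one i.i.d.\ sequence, and determine when the resulting system is a frame for the whole space. This happens almost surely for every bounded kernel if and only if $\liminf N_j/(j\log j)>0$ and $\sum 1/N_j<\infty$. For the Sobolev space $H^s$ of a closed $d$-manifold, the exact condition is $\liminf N_j/(j^{d/(2s)}\log j)>0$, with no critical constant. If instead a new sample is drawn at every scale, the criterion for all bounded kernels becomes $\inf N_j/j>0$.
\end{abstract}

\section{Introduction}

Discrete frames can be obtained from continuous ones by selecting nets adapted to the geometry \cite{FR,CKP}, or by the general but non-constructive theorem of Freeman and Speegle \cite{FS}. Kereta, Vigogna, Naumova, Rosasco and De Vito \cite{MC} proposed to use random points instead. Their Monte Carlo wavelets are kernel sections filtered by the empirical integral operator, and can be computed without knowing the sampling distribution. On $N$ points they form a Parseval frame for a subspace of dimension at most $N$. Both \cite{MC} and its sequel \cite{MC2} point out this limitation, and prove convergence for each fixed signal as $N\to\infty$.

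Since each scale is computed separately, nothing forces all the scales to use the same $N$. Suppose that scale $j$ is computed once, from the first $N_j$ points, and is never revised. We ask for which nondecreasing sequences $(N_j)$ the system produced in this way is almost surely a frame for the entire Hilbert space.

For the class of all bounded kernels, and for each of the filters in \cite{MC}, the answer is
\begin{equation}\label{eq:answer}
 \liminf_{j\to\infty}\frac{N_j}{j\log j}>0
 \qquad\text{and}\qquad
 \sum_{j}\frac1{N_j}<\infty .
\end{equation}
The first condition controls the holes in the sample, which threaten the lower frame bound. The second concerns the upper bound: a point that has been drawn is counted again at every finer scale. Thus $N_j\asymp j\log j\,\log\log j$ is too slow, although the empirical operators then concentrate at all large scales. For Sobolev kernels only the holes matter, and we find the exact condition for each individual kernel. In both settings we also determine when the random system is a compact perturbation of the continuous one.

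Random sampling of frames has mostly been studied for given signals or for finite-dimensional models \cite{LA,FSa}. Random Parseval frames of infinite-dimensional spaces, of a different nature, are constructed in \cite{Tian}. Our use of holes follows Bass and Gr\"ochenig \cite{BG}, who showed that Poisson samples of sublogarithmic intensity are not stable for bandlimited functions. At a single scale, concentration with logarithmic oversampling is well known \cite{RCR,Bach}. However, adding up the resulting errors, of size $j^{-1}(j\log j/N_j)^{1/2}$, requires more than $j\log^3j$ points. To reach \eqref{eq:answer} we prove a lower frame bound which needs no smallness of these errors, and a joint estimate on all the scales that share a sample.

Sections \ref{sec:setting} and \ref{sec:frame} fix the framework and define the system, and Section \ref{sec:filters} checks our assumptions on the filters of \cite{MC}. Section \ref{sec:bounds} proves the frame bounds and exhibits the two obstructions; these are combined in Theorem \ref{thm:main}, the main result. Section \ref{sec:fresh} treats independent resampling, and Section \ref{sec:numeric} expresses the system through kernel matrices. Auxiliary facts are collected at the end.

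\begin{table}[H]
\caption*{Notation}\vspace{-8pt}
\centering\small\ra{1.3}
\begin{tabular}{l l}
symbol & definition\\ \hline
$\|\cdot\|$ & norm of $\hh$, or operator norm\\
$u\otimes u$ & the operator $f\mapsto\langle f,u\rangle u$\\
$A\le B$ & $B-A$ is positive; scalars stand for multiples of $I$\\
$X\lesssim Y$, $X\asymp Y$ & inequality, equivalence up to constant factors\\
$\mathbf 1_E(A)$ & spectral projection of $A$ on the set $E$\\
$\jj_k$ & the integers in $[2^k,2^{k+1})$, $k\ge0$\\ \hline
\end{tabular}
\end{table}

\section{Setting}\label{sec:setting}

As in \cite{MC}, the domain $\xx$ is locally compact and second countable, $\rho$ is a Borel probability measure of full support, and $K$ is a bounded continuous positive semi-definite kernel with reproducing kernel Hilbert space $\hh$. We normalize $K(x,x)\le1$; our assumptions on the filters are stable under the corresponding rescaling. With $K_x=K(\cdot,x)$, the operator
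\[
 T=\int_\xx K_x\otimes K_x\,d\rho(x)
\]
is positive and injective, and $\tr T\le1$. In particular, at most $1/\eta$ eigenvalues exceed $\eta$. Small eigenvalues play the role of high frequencies. We set
\[
 Q_k=\mathbf 1_{[0,2^{-k}]}(T),\qquad P_k=Q_k-Q_{k+1}\qquad(k\in\Z),
\]
so that $\sum_{k\ge0}P_k=I$. Summing a geometric series on each eigenvector gives, for integers $L\ge0$,
\begin{equation}\label{eq:geom}
 \sum_{k\ge0}2^kTQ_{k+L}\le2^{1-L},\qquad
 \sum_{k\ge0}(I+2^kT)^{-1}(I-Q_{k-L})\le2^{1-L}.
\end{equation}

We say that $K$ has \emph{order} $b\in(0,1]$ (with respect to $\rho$) if, for some $D$,
\begin{equation}\label{eq:order}
 \sup_{x\in\xx}\,\langle(T+\la)^{-1}K_x,K_x\rangle\le D\la^{-b}\qquad(\la>0).
\end{equation}
This implies $\|\mathbf 1_{[0,\la]}(T)K_x\|^2\le2D\la^{1-b}$. Every kernel has order $1$, with $D=1$.

Two examples will be needed. The \emph{Kronecker kernel} $K(x,y)=\delta_{xy}$ on a countably infinite set has $\hh=\ell^2$, and $T$ is multiplication by $\rho(\{x\})$. The \emph{Sobolev kernel} of smoothness $s>d/2$ lives on a smooth closed Riemannian $d$-manifold with normalized volume $\rho$. It is the kernel of $T=c(I-\Delta)^{-s}$, where $c$ is a normalizing constant, and $\hh=H^s$. Let $(\mu_i,e_i)$ be the eigenpairs of $-\Delta$ in $L^2(\rho)$ and $\la_i=c(1+\mu_i)^{-s}$. The inner product in \eqref{eq:order} equals $\sum_i\la_i(\la_i+\la)^{-1}|e_i(x)|^2$. By the local Weyl bound $\sum_{\mu_i\le\mu}|e_i(x)|^2\lesssim(1+\mu)^{d/2}$, the Sobolev kernel has order $b=d/(2s)$.

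\section{Frame construction}\label{sec:frame}

Let $G_j:[0,1]\to(0,\infty)$, $j\ge1$, be measurable, put $F_j(\la)=\sqrt\la\,G_j(\la)$, and suppose $\sum_jF_j^2=1$ on $(0,1]$. The functions $G_j(T)K_x$ are then a continuous Parseval frame \cite{MC}. We further assume:
\begin{enumerate}[label=(G\arabic*)]
\item $G_j(\la)\lesssim(1+j\la)^{-1}$;
\item $\inf\{G_j(\la):j\ge1,\ j\la\le M\}>0$ for every $M>0$;
\item $G_j(a/j)$ converges to a continuous function $G(a)$, locally uniformly in $a\in[0,\infty)$.
\end{enumerate}

Let $x_1,x_2,\dots$ be independent with law $\rho$, and let $\hT_N=\frac1N\sum_{i\le N}K_{x_i}\otimes K_{x_i}$. Throughout, $(N_j)$ is a deterministic nondecreasing sequence of positive integers. Our object is the system
\begin{equation}\label{eq:system}
 \hPsi=\{\hpsi_{j,i}:j\ge1,\ 1\le i\le N_j\},\qquad
 \hpsi_{j,i}=N_j^{-1/2}\,G_j(\hT_{N_j})K_{x_i}.
\end{equation}
For constant $N_j$ these are the Monte Carlo wavelets of \cite{MC}, with the weight of the empirical measure absorbed in the normalization. As there, they are empirical versions of the continuous wavelets, not a subfamily of them. Write
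\[
 \hF_j=F_j(\hT_{N_j}),\qquad A_j=j\hT_{N_j},\qquad R_j=(I+A_j)^{-1}.
\]
Since $\sum_i\hpsi_{j,i}\otimes\hpsi_{j,i}=\hF_j^2$, the system is a frame for $\hh$ exactly when
\[
 \sum_j\|\hF_jf\|^2\asymp\|f\|^2\qquad(f\in\hh),
\]
and its frame operator is $S=\sum_j\hF_j^2$. The frame bounds may depend on the realization of the sample. By (G1),
\begin{equation}\label{eq:two}
 j\hF_j^2\lesssim A_j(I+A_j)^{-2},\qquad\text{hence}\qquad
 j\hF_j^2\lesssim A_j\quad\text{and}\quad j\hF_j^2\lesssim R_j .
\end{equation}

We call $\hPsi$ \emph{uniformly consistent} if
\begin{equation}\label{eq:uc}
 \lim_{\tau\to\infty}\ \sup_{\|f\|\le1}\ \sum_{j\ge\tau}\|\hF_jf-F_j(T)f\|^2=0 .
\end{equation}
Let $Vf=(F_j(T)f)_j$, an isometry into $\ell^2(\hh)$, and $\hV f=(\hF_jf)_j$. All coordinates of $V$ and $\hV$ are compact, so \eqref{eq:uc} says that $\hV-V$ is compact. It implies that $S-I$ is compact.

\section{Examples of spectral filters}\label{sec:filters}

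The filters of \cite{MC} are $G_j^2=g_j-g_{j-1}$, for four regularization methods $(g_j)$ with $g_0=0$. Table \ref{tab:filters} writes them in a form from which (G1)--(G3) can be read off. Here $m\ge1$ and $0<\gamma<1$.

\begin{table}[H]
\caption{}\label{tab:filters}\vspace{-8pt}
\centering\small\ra{1.5}
\begin{tabular}{l c c}
method & $G_j(\la)^2$ & $G(a)^2$\\ \hline
Tikhonov & $\int_{j-1}^j(1+u\la)^{-2}du$ & $(1+a)^{-2}$\\
iterated Tikhonov & $m\int_{j-1}^j(1+u\la)^{-m-1}du$ & $m(1+a)^{-m-1}$\\
Landweber & $\gamma(1-\gamma\la)^{j-1}$ & $\gamma e^{-\gamma a}$\\
asymptotic & $\int_{j-1}^je^{-u\la}du$ & $e^{-a}$\\ \hline
\end{tabular}
\end{table}

\section{Frame bounds}\label{sec:bounds}

At a scale $j\in\jj_k$ we split a signal as $f=(I-Q_k)f+Q_kf$. By \eqref{eq:two}, the first part is controlled by $R_j$, and the second by
\[
 B_k=\sum_{j\in\jj_k}A_j/j .
\]
The next proposition shows that bounds on these operators, with an arbitrarily large constant, also give the lower frame bound. In this section we apply it to one realization at a time, so the expectations can be ignored. They will be used in Section \ref{sec:fresh}.

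\begin{prop}[Comparison]\label{prop:comparison}
In the definitions of $\hF_j,A_j,R_j,B_k$, replace the $\hT_{N_j}$ by any random operators between $0$ and $I$. Suppose that, for some $\Lambda$ and all $j$,
\begin{gather}
 \E A_j\le\Lambda(I+jT),\qquad \E R_j\le\Lambda(I+jT)^{-1},\label{eq:H1}\\
 \sum_{k\ge0}Q_k(\E B_k)Q_k\le\Lambda .\label{eq:H2}
\end{gather}
Then $\sum_j\E\|\hF_jf\|^2\asymp\|f\|^2$, with constants depending only on $\Lambda$ and the filters.
\end{prop}

\begin{proof}
We have $\frac12\le\sum_{j\in\jj_k}1/j\le1$. By \eqref{eq:geom} and \eqref{eq:H1},
\begin{equation}\label{eq:low}
 \sum_k\sum_{j\in\jj_k}\frac1j\,\E\|R_j^{1/2}(I-Q_{k-L})f\|^2\le2^{1-L}\Lambda\|f\|^2 .
\end{equation}
The upper bound follows from \eqref{eq:two}, \eqref{eq:H2} and \eqref{eq:low} with $L=0$.

For the lower bound, we detect each frequency at a much finer scale than its own. Fix $L\ge1$ and $M=2^L$. For $l\ge0$, let $f_l=P_lf$, $k=l+L$, $j\in\jj_k$ and $E=\mathbf 1_{[1,M^2]}(A_j)$. On the range of $P_l$ we have $M/2\le jT\le2M$. Since $I-E\le2R_j+M^{-2}A_j$, \eqref{eq:H1} gives
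\begin{equation}\label{eq:band}
 \E\|R_j^{1/2}f_l\|^2+\E\|(I-E)f_l\|^2\lesssim M^{-1}\|f_l\|^2 .
\end{equation}
Write $f=f^-+f^0+f^+$, with $f^-=(I-Q_{k-3L})f$ and $f^+=Q_kf$. Then
\[
 \|f_l\|^2=\langle f^0,f_l\rangle
 =\langle Ef,f_l\rangle+\langle f^0,(I-E)f_l\rangle-\langle Ef^+,f_l\rangle-\langle Ef^-,f_l\rangle .
\]
By (G2), $E\le C_M\,j\hF_j^2$. Moreover $E\le2M^2R_j$, and
\[
 |\langle Ef^+,f_l\rangle|\le\sqrt2\,\|A_j^{1/2}f^+\|\,\|R_j^{1/2}f_l\|
\]
because $1/a\le2/(1+a)$ for $a\ge1$. Take expectations, and use Cauchy--Schwarz and \eqref{eq:band}. With an implicit constant independent of $L$, we get
\[
 \|f_l\|^2\lesssim C_M\,j\,\E\|\hF_jf\|^2+\frac{\|f^0\|^2+\E\|A_j^{1/2}f^+\|^2}{M}+M^2\,\E\|R_j^{1/2}f^-\|^2 .
\]
Divide by $j$, and sum over $j\in\jj_{l+L}$ and $l\ge0$. Each band occurs in at most $3L$ of the vectors $f^0$. Using \eqref{eq:H2}, and \eqref{eq:low} with $3L$ in place of $L$, we obtain
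\[
 \|f\|^2\lesssim C_M\sum_j\E\|\hF_jf\|^2+L2^{-L}\|f\|^2 .
\]
For large $L$ the last term is absorbed on the left.
\end{proof}

Condition \eqref{eq:H1} will follow from concentration at single scales. Condition \eqref{eq:H2} measures how much a high frequency leaks into all the coarser scales together, and here the reuse of the sample has to be taken into account.

\begin{prop}[Leakage]\label{prop:leak}
Let $K$ have order $b$, and let $\limsup_j j^b\log j/N_j<\eps<\infty$. If $b=1$, assume also $\sum1/N_j<\infty$. Then, almost surely, for every $L\ge0$ there is $k_0$ such that
\[
 \sum_{k\ge k_0}Q_{k+L}B_kQ_{k+L}\le C(2^{-L}+\eps),
\]
where $C$ depends only on $b$ and $D$.
\end{prop}

\begin{proof}
We have $B_k=\sum_iw_{k,i}K_{x_i}\otimes K_{x_i}$, where $w_{k,i}$ is the sum of $1/N_j$ over the $j\in\jj_k$ with $N_j\ge i$. These weights are nonincreasing in $i$ and add up to $2^k$. Hence, for large $k$,
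\begin{equation}\label{eq:weights}
 w_{k,i}\le\frac{2^k}{i},\qquad
 w_{k,i}\le w_k:=\sum_{j\in\jj_k}\frac1{N_j}\le\frac{2\eps\,2^{(1-b)k}}{k}.
\end{equation}

\emph{The case $b<1$.} Let $l=k+r$ with $r\ge0$. The operator $P_lB_kP_l$ acts in dimension at most $2^{l+1}$, its mean is at most $2^{-r}$, and its summands have norm at most $4D\eps2^{-(1-b)r}/k$. Apply \eqref{eq:chernoff} of Lemma \ref{lem:tropp} with $\theta=1$ and $y=2l$. The failure probabilities are summable over the pairs $k\le l$. So almost surely, for all large $k$ and all $r$,
\[
 \|P_{k+r}B_kP_{k+r}\|\le a_r^2:=2^{1-r}+8D\eps(1+r)2^{-(1-b)r}.
\]
Therefore $\|B_k^{1/2}Q_{k+L}f\|\le\sum_{r\ge L}a_r\|P_{k+r}f\|$. The claim follows from Young's convolution inequality, since $(\sum_{r\ge L}a_r)^2\lesssim2^{-L}+\eps$.

\emph{The case $b=1$.} We group the indices $k$ into blocks $[n,2n)$, where $n\ge L$ is a large power of two. For such a block let $\Pi=I-Q_{6n}$, which has rank at most $64^n$. Then
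\[
 Q_{k+L}B_kQ_{k+L}\le2\,\Pi Q_{k+L}B_kQ_{k+L}\Pi+2\,Q_{6n}B_kQ_{6n}.
\]
By Lemma \ref{lem:gram}, $\E\|Q_{6n}B_kQ_{6n}\|\le w_k+2^{k-3n}\le w_k+2^{-k/2}$. As $\sum w_k<\infty$, these terms form an almost surely norm convergent series, and its tails tend to zero. It remains to bound the sum of the operators
\[
 Y_n=\sum_{n\le k<2n}\ \sum_iw_{k,i}\,u_{k,i}\otimes u_{k,i},\qquad u_{k,i}=\Pi Q_{k+L}K_{x_i}.
\]
Each $Y_n$ acts on the bands $P_l$ with $n\le l<6n$, and each $l$ lies in at most three of these ranges. By Borel--Cantelli, it suffices to show that $Y_n\lesssim2^{-L}+\eps$ outside an event of probability $O(64^ne^{-5n})$.

Put $\nu=n/(2\eps)$, so that $w_k\le1/\nu$ on the block. Define $h=h(i)\in\Z$ by $\nu2^h\le i<\nu2^{h+1}$. Split $Y_n=Y'+Y''$, where $Y'$ contains the terms with $k\le h(i)$. By \eqref{eq:weights}, the contribution of $x_i$ to $Y'$ has norm at most $\sum_{k\le h}2^k/i\le2/\nu$. By \eqref{eq:geom}, $\E Y'\le2^{1-L}$. So \eqref{eq:chernoff}, with $\theta=1$ and $y=5n$, gives $Y'\le2^{2-L}+20\eps$ with the required probability.

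Only the finitely many $i$ with $h(i)<2n$ contribute to $Y''$. The contribution of $x_i$ is at most $\nu^{-1}\sum_{r\ge1}u_{h+r,i}\otimes u_{h+r,i}$, where the definition of $u_{k,i}$ is extended to all $k\in\Z$. This need not be small in norm. We dominate it by a block diagonal operator whose exponential moment can be estimated. For fixed $h$, the projections
\[
 E_{h,q}=\Pi\,(Q_{h+L+2^q}-Q_{h+L+2^{q+1}})\qquad(q\ge0)
\]
are mutually orthogonal, and $u_{h+r,i}=\sum_{q\ge p}E_{h,q}u_{h+r,i}$ for $r\in\jj_p$. Cauchy--Schwarz with the weights $2^{-(q-p)/2}$, whose sum is less than $4$, yields
\[
 Y''\le\frac{32}{\nu}\sum_iX_i,\qquad X_i=\sum_{q\ge0}X_{i,q},
\]
where
\[
 X_{i,q}=\frac18\sum_{p=0}^q2^{(q-p)/2}\sum_{r\in\jj_p}E_{h,q}u_{h+r,i}\otimes E_{h,q}u_{h+r,i}.
\]
The coefficients in $X_{i,q}$ add up to at most $2^{q-1}$. Hence
\[
 0\le X_{i,q}\le2^{q-1}E_{h,q},\qquad
 \E X_{i,q}\le2^{q-1}\,2^{-h-L-2^q}E_{h,q}.
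\]
The $X_{i,q}$ act on orthogonal subspaces, and $e^x-1\le xe^a/a$ on $[0,a]$. Taking $a=2^{q-1}$, we find
\[
 \E e^{X_i}-I\le2^{-h-L}\sum_q(\sqrt e/2)^{2^q}E_{h,q}.
\]
At most $\nu2^{h+1}$ indices $i$ have a given value of $h$, and $\sum_hE_{h,q}\le2^q$. Since $\sqrt e<2$,
\[
 \sum_i(\E e^{X_i}-I)\le2^{1-L}\nu\sum_q2^q(\sqrt e/2)^{2^q}\lesssim2^{-L}\nu .
\]
Now \eqref{eq:master} with $y=5n$ gives $Y''\lesssim2^{-L}+n/\nu\lesssim2^{-L}+\eps$ with the required probability.
\end{proof}

We turn to the obstructions. A hole at one scale does not by itself destroy the lower bound, since a signal hidden in it may be detected later. We look for a hole which is filled so quickly that the later scales miss the signal too.

\begin{prop}[Holes]\label{prop:holes}
Let $0<b\le1$, and suppose $\liminf N_j/(j^b\log j)<\infty$. If $b<1$, take any Sobolev kernel with $d/(2s)=b$. If $b=1$, take the Kronecker kernel with a suitable $\rho$, depending on $(N_j)$. Then, almost surely, $\hPsi$ is not uniformly consistent. If the lower limit is zero, then almost surely $\hPsi$ has no lower frame bound.
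\end{prop}

\begin{proof}
If $(N_j)$ is bounded, $\hPsi$ spans a finite-dimensional space and both claims are clear. Otherwise let $J\to\infty$ along a sequence realizing the lower limit, so sparse that $N=N_J$ at least doubles at each step. We discard finitely many $J$ whenever convenient. Put
\[
 \ell=\log N,\qquad t=(N/\ell)^{1/b},\qquad\sigma=N/\ell^2 .
\]
As $x/\log x$ is eventually increasing, $t=O(J)$, and $t=o(J)$ if the lower limit is zero. Let $a$ be the exponent in Lemma \ref{lem:gap}, and let $p=8a/b$.

\emph{Step 1: the time at which the hole is filled.} For real $n\in[2N,3N]$ define
\[
 \omega_j=\begin{cases}
 0 & N_j\le n,\\
 1 & n<N_j<n+4\sigma,\\
 \big(\frac tj\cdot\frac{N_j}{N_j-n}\big)^{1/2} & N_j\ge n+4\sigma .
 \end{cases}
\]
Then $\omega_j=0$ for $j\le J$. The singularity $(N_j-n)^{-1/2}$ is integrable, so the average of $\omega_j$ over $n$ is $O(\ell^{-2}+(t/j)^{1/2})$. We can therefore fix a deterministic $n$ with
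\begin{equation}\label{eq:omega}
 \sum_{j\le N^p}\omega_j/j\lesssim\ell^{-1}+(t/J)^{1/2}.
\end{equation}

\emph{Step 2: candidate holes.} In the Sobolev case, take $\lceil\sqrt N\rceil$ disjoint cubes $W$ of side $(2\lceil\ell\rceil+1)r$ in a fixed compact part of a chart. Let $U\subset W$ be the concentric cube of side $r$. Here $r^d=c_0\ell/N$, with the constant $c_0$ so small that $\rho(U)\le\ell/(10N)$. Fix $\beta\in(b,1)$, and partition $W$ into congruent cubic cells in such a way that $U$ consists of $m\asymp\ell^\beta$ cells.

In the Kronecker case, assign to each $J$ its own $\lceil\sqrt N\rceil$ points, of mass $\ell/(10N)$ each. We may assume that the total mass is less than $1$, and give the rest to one further point. Each of the points assigned to $J$ is a candidate $W=U$, consisting of $m=1$ cell.

In both cases every cell $\Omega$ has $\rho(\Omega)\asymp\ell/(mN)$.

\emph{Step 3: a good hole.} Let $\Gamma_i$ be the arrival times of a unit rate Poisson process independent of the sample. The counts $Z_\Omega(\tau)=\#\{i:\Gamma_i\le\tau,\ x_i\in\Omega\}$ are independent Poisson processes of rates $\rho(\Omega)$. Call $W$ \emph{good} if $U$ receives no point up to time $n+\sigma$, and every cell of $W$ satisfies
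\begin{equation}\label{eq:filled}
 Z_\Omega(\tau)\ge\rho(\Omega)(\tau-n-2\sigma)/2\qquad\text{for all }\tau\ge0 .
\end{equation}
Since $1-1/e>1/2$, the process $\exp(\rho(\Omega)\tau/2-Z_\Omega(\tau))$ is a supermartingale. Thus
\begin{equation}\label{eq:ville}
 \Prob\big(Z_\Omega(\tau)\le\rho(\Omega)\tau/2-y\text{ for some }\tau\big)\le e^{-y}.
\end{equation}
Cells outside $U$ occur only in the Sobolev case. There are $\ell^{O(1)}$ of them in $W$, and each violates \eqref{eq:filled} with probability at most $e^{-N\rho(\Omega)}\le e^{-c\ell^{1-\beta}}$. For a cell inside $U$, three independent events suffice:
\begin{itemize}
\item it is empty up to time $n+\sigma$, which has probability at least $e^{-4N\rho(\Omega)}$;
\item it is hit during $(n+\sigma,n+2\sigma]$, which has probability at least $c/(m\ell)$;
\item the process restarted at time $n+2\sigma$ avoids the event in \eqref{eq:ville} with $y=1$, which has probability at least $1/2$.
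\end{itemize}
Hence $W$ is good with probability at least $\frac12N^{-2/5}(c/(2m\ell))^m=N^{-2/5-o(1)}$. The $\lceil\sqrt N\rceil$ candidates are independent. By Borel--Cantelli, almost surely a good $W$ exists for all large $J$.

Almost surely $|\Gamma_i-i|\le i^{2/3}$ for large $i$, and $\sigma/N^{2/3}\to\infty$. So, for large $J$ and good $W$, no $x_i$ with $i\le n$ lies in $U$. Also, if $N_j\ge n+4\sigma$, then $\Gamma_{N_j}-n-2\sigma\ge(N_j-n)/4$, and each cell contains at least $\rho(\Omega)(N_j-n)/8$ of the first $N_j$ samples. For these $j$ and all $u\in\hh$,
\begin{equation}\label{eq:cells}
 t\sum_{\Omega\subset W}\rho(\Omega)\inf_\Omega|u|^2\le8\,\omega_j^2\,\langle A_ju,u\rangle .
\end{equation}

\emph{Step 4: the hidden signal.} In the Sobolev case, Lemma \ref{lem:bump} gives a unit vector $f$ supported in $U$, with $\|T^{-1/2}f\|^2\lesssim t$ and
\begin{equation}\label{eq:bump}
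 |\langle u,f\rangle|^2\lesssim t\sum_{\Omega\subset W}\rho(\Omega)\inf_\Omega|u|^2+\ell^{-\beta/b}\|u\|^2+\ell^{-3}\,t\langle Tu,u\rangle
\end{equation}
for all $u\in\hh$. In the Kronecker case the indicator of $U$ has these properties, with only the first term on the right. In both cases $\hF_jf=0$ whenever $N_j\le n$, in particular for $j\le J$.

The sample is almost surely dense, so $f\to0$ weakly as $J\to\infty$. At least half of the spectral mass of $f$ lies on eigenvalues $\la\gtrsim1/t\gtrsim1/J$ of $T$. By (G2), $\sum_{j\le J}F_j(\la)^2\gtrsim\min\{J\la,1\}$. Therefore $\|(\hV-V)f\|\gtrsim1$, and $\hV-V$ is not compact. This proves the first claim.

Assume now $t=o(J)$. Lemma \ref{lem:single} gives, for large $J$ and all $j>J$,
\begin{equation}\label{eq:global}
 T\lesssim A_j/j+(\log N_j/N_j)^{1/b},
\end{equation}
and so $tT\lesssim I+A_j$. For $N_j\ge n+4\sigma$, \eqref{eq:cells} and \eqref{eq:bump} then imply
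\[
 \langle R_jf,f\rangle=\sup_{u\ne0}\frac{|\langle u,f\rangle|^2}{\|u\|^2+\langle A_ju,u\rangle}\lesssim\omega_j^2+o(1/\ell),
\]
uniformly in $j$. Together with \eqref{eq:two} and $R_j\le I$, this shows that $j\|\hF_jf\|^2\lesssim\omega_j+o(1/\ell)$ for every $j$. By \eqref{eq:omega}, $\sum_{j\le N^p}\|\hF_jf\|^2\to0$.

Finally, let $j>\max\{J,N^p\}$. If $N_j^a\le j^{1/2}$, the nonzero eigenvalues of $A_j$ are at least $j^{1/2}$ by Lemma \ref{lem:gap}, and \eqref{eq:two} gives $j\|\hF_jf\|^2\lesssim j^{-1/2}$. Otherwise \eqref{eq:global} gives $T\lesssim j^{-1/(4a)}(I+A_j)$, whence
\[
 j\|\hF_jf\|^2\lesssim\langle R_jf,f\rangle\lesssim j^{-1/(4a)}\|T^{-1/2}f\|^2\lesssim t\,j^{-1/(4a)}.
\]
These scales contribute $O(tN^{-2/b})=o(1)$ in total. Thus $\sum_j\|\hF_jf\|^2\to0$, while $\|f\|=1$.
\end{proof}

The second obstruction is caused by a single sample point.

\begin{prop}[Repeated use of a point]\label{prop:series}
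Suppose $N_j/j\to\infty$ and $\sum1/N_j=\infty$. There is a continuous translation invariant kernel on $\R/\Z$, with $\rho$ uniform, for which $\hPsi$ almost surely has no upper frame bound.
\end{prop}

\begin{proof}
Choose $j_0$ such that $N_j\ge8j$ for $j\ge j_0$, and $J_m$ such that $\sum_{j=j_0}^{J_m}1/N_j\ge4^m$. Partition $\Z$ into finite sets $\mathcal I_m$, $m\ge1$, with $|\mathcal I_m|\ge2^mN_{J_m}$. Let
\[
 K=\sum_mK^m,\qquad K^m(x,y)=\frac{2^{-m}}{|\mathcal I_m|}\sum_{\xi\in\mathcal I_m}e^{2\pi\mathrm i\xi(x-y)}.
\]
The unit vector $f=2^{m/2}K^m(\cdot,x_1)$ satisfies $f(x_1)=2^{-m/2}$, and $\E|f(x_i)|^2=2^{-m}/|\mathcal I_m|$ for $i\ge2$. By Markov's inequality and Borel--Cantelli, almost surely $\sum_{i\le N_{J_m}}|f(x_i)|^2\le2^{1-m}$ for all large $m$. For $j_0\le j\le J_m$ and $E=\mathbf 1_{[0,1]}(A_j)$, it follows that
\[
 \|f-Ef\|^2\le\langle A_jf,f\rangle\le2^{1-m}j/N_j\le2^{-m}/4 .
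\]
Hence $|(Ef)(x_1)|^2\ge2^{-m}/4$, and by (G2)
\[
 \|\hF_jf\|^2\gtrsim\langle\hT_{N_j}Ef,Ef\rangle\ge\frac{2^{-m}}{4N_j}.
\]
Summing over $j$ gives $\sum_j\|\hF_jf\|^2\gtrsim2^m$.
\end{proof}

The four propositions combine into the following characterization.

\begin{thm}\label{thm:main}
Let the filters satisfy \textnormal{(G1)--(G3)}, and let $(N_j)$ be nondecreasing.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item The system $\hPsi$ is almost surely a frame for $\hh$, for every $(\xx,\rho,K)$, if and only if
\[
 \liminf_{j\to\infty}\frac{N_j}{j\log j}>0\qquad\text{and}\qquad\sum_j\frac1{N_j}<\infty .
\]
\item Let $0<b<1$. If
\[
 \liminf_{j\to\infty}\frac{N_j}{j^b\log j}>0,
\]
then $\hPsi$ is almost surely a frame for every kernel of order $b$. If not, then for every Sobolev kernel with $d/(2s)=b$ it is almost surely not a frame.
\item Both statements remain true if ``frame'' is replaced by ``uniformly consistent frame'', and the lower limits are required to be infinite.
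\end{enumerate}
\end{thm}

\begin{proof}
Necessity of the conditions on the lower limits is Proposition \ref{prop:holes}. For $b=1$ they imply $N_j/j\to\infty$, so Proposition \ref{prop:series} gives necessity of the series condition.

For sufficiency, take $b=1$ in (i). The sequence $j(\log N_j/N_j)^{1/b}$ is bounded. By Lemma \ref{lem:single} with $\delta=1/2$, almost surely $I+A_j\asymp I+jT$ for all large $j$, and hence for all $j$ with a random constant. Inversion reverses the order of positive operators, so \eqref{eq:H1} holds for almost every realization. Proposition \ref{prop:leak} with $L=0$ gives \eqref{eq:H2}. By Proposition \ref{prop:comparison}, $\hPsi$ is a frame.

If the lower limit is infinite, then $j(\log N_j/N_j)^{1/b}\to0$. Letting $\delta\to0$ in Lemma \ref{lem:single}, we get $\|R_j-(I+jT)^{-1}\|\to0$. The function $F(a)=\sqrt a\,G(a)$ is continuous and vanishes at infinity, so it is a uniform limit of polynomials in $(1+a)^{-1}$. By (G1) and (G3), $\sup_\la|\sqrt jF_j(\la)-F(j\la)|\to0$. Therefore
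\[
 \delta_j:=\sqrt j\,\|\hF_j-F_j(T)\|\to0 .
\]
For $j\in\jj_k$, split $f$ by the projections $I-Q_{k-L}$, $Q_{k-L}-Q_{k+L}$ and $Q_{k+L}$. On the middle part we use $\delta_j$. On the outer parts we bound $\hF_j$ by \eqref{eq:two}, \eqref{eq:low} and Proposition \ref{prop:leak} with $\eps=2^{-L}$, and we bound $F_j(T)$ by (G1) and \eqref{eq:geom}. For every $L$ and all large $\tau$, this gives
\[
 \sum_{j\ge\tau}\|\hF_jf-F_j(T)f\|^2\lesssim\Big(2^{-L}+L\sup_{j\ge\tau}\delta_j^2\Big)\|f\|^2,
\]
with a constant independent of $L$ and $\tau$. Letting $\tau\to\infty$ and then $L\to\infty$ proves \eqref{eq:uc}.
\end{proof}

Neither condition in (i) implies the other. The sequence $N_j\asymp j\log j$ satisfies only the first. For the second alone, put $a_i=2^{4^i}$, and take $N_j=a_i^2$ for $a_i\le j\le a_i^2/i^2$ and $N_j=j^2$ otherwise. Table \ref{tab:examples} lists some regular sequences; $c,\eps>0$ are arbitrary, and rounding is omitted.

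\begin{table}[H]
\caption{}\label{tab:examples}\vspace{-8pt}
\centering\small\ra{1.4}
\begin{tabular}{l l l}
kernel & $N_j$ for large $j$ & almost sure outcome\\ \hline
every Sobolev kernel & $o(j^{d/(2s)}\log j)$ & no lower frame bound\\
every Sobolev kernel & $c\,j^{d/(2s)}\log j$ & frame, not uniformly consistent\\
some kernel on the circle & $j\log j\,\log\log j$ & no upper frame bound\\
every kernel & $j\log j\,(\log\log j)^{1+\eps}$ & uniformly consistent frame\\ \hline
\end{tabular}
\end{table}

\section{Independent resampling}\label{sec:fresh}

Both the logarithm and the series in \eqref{eq:answer} come from sharing one sample among the scales. To see this, let scale $j$ in \eqref{eq:system} be built on its own sample of size $N_j$, independent of the other samples, with empirical operator $\hT^{(j)}$.

\begin{thm}\label{thm:fresh}
With independent samples and nondecreasing $(N_j)$, the system is almost surely a frame for $\hh$, for every $(\xx,\rho,K)$, if and only if $\inf_jN_j/j>0$.
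\end{thm}

\begin{proof}
Suppose $N_j\gtrsim j$. Since $\E A_j=jT$, the first part of \eqref{eq:H1} holds, and \eqref{eq:H2} follows from \eqref{eq:geom}. Write $f=f_0+Tz$ with $f_0=(I+jT)^{-1}f$ and $z=jf_0$. As $\hT^{(j)}R_j\hT^{(j)}\le\hT^{(j)}/j$,
\[
 \|R_j^{1/2}f\|\le\|f_0\|+\|(T-\hT^{(j)})z\|+j^{-1/2}\langle\hT^{(j)}z,z\rangle^{1/2}.
\]
The middle term has second moment at most $\langle Tz,z\rangle/N_j$. Hence
\[
 \E\langle R_jf,f\rangle\lesssim\|f_0\|^2+j\langle Tf_0,f_0\rangle=\langle(I+jT)^{-1}f,f\rangle .
\]
By Proposition \ref{prop:comparison}, $\sum_j\E\hF_j^2$ is bounded and invertible.

The operators $X_j=\hF_j^2-\E\hF_j^2$ are independent and centered. By \eqref{eq:two}, they have norm $O(1/j)$ and trace norm $O(1)$. In the expansion of $\E\tr(\sum_{j\in\jj_k}X_j)^4$, only the terms in which every index is repeated survive. There are at most $3\cdot4^k$ of them, each $O(8^{-k})$. So $\E\|\sum_{j\in\jj_k}X_j\|\lesssim2^{-k/4}$, and almost surely $S$ is a compact perturbation of an invertible operator. If $Sf=0$, then $f$ vanishes on all the samples, which are almost surely dense, so $f=0$. By the Fredholm alternative, $S$ is invertible.

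Conversely, suppose $\eps=N_J/J\to0$ along a sparse sequence of scales $J$. Take the Kronecker kernel, with one atom of mass $p=(JN_J)^{-1/2}$ for each $J$, and one further atom carrying the remaining mass. The indicator $f$ of the atom of $J$ is an eigenvector of $\hT^{(j)}$ with eigenvalue $\xi_j/N_j$, where $\xi_j$ is binomial with parameters $N_j$ and $p$. We have $\Prob(\xi_j\ge1)\le N_jp$ and $\E[\xi_j^{-1};\,\xi_j\ge1]\le2/(N_jp)$. By \eqref{eq:two},
\[
 \E\sum_j\|\hF_jf\|^2\lesssim\sum_{j\le J}\min\Big\{p,\frac{N_Jp}{j}\Big\}+\sum_{j>J}\frac1{j^2p}
 \lesssim\sqrt\eps\,\Big(1+\log\frac1\eps\Big)\to0 .
\]
By Fatou's lemma, almost surely there is no lower frame bound.
\end{proof}

\section{Numerical implementation}\label{sec:numeric}

The system \eqref{eq:system} requires only the computations of \cite{MC}. Let $\mathbf K_j$ be the $N_j\times N_j$ matrix with entries $\mathbf K_j[i,k]=K(x_i,x_k)/N_j$. From $\hT_{N_j}K_{x_k}=\sum_i\mathbf K_j[i,k]K_{x_i}$ we get
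\[
 \hpsi_{j,k}=N_j^{-1/2}\sum_{i\le N_j}G_j(\mathbf K_j)[i,k]\,K_{x_i}.
\]
The coefficients of $f$ at scale $j$ are obtained by applying $N_j^{-1/2}G_j(\mathbf K_j)$ to the vector $(f(x_i))_{i\le N_j}$. A sequence satisfying \eqref{eq:answer} can be fixed in advance, without information on $\rho$ or on the spectrum of $T$.

\section*{Lemmata}

\begin{lem}\label{lem:tropp}
Let $X_i$ be finitely many independent bounded self-adjoint random matrices of size $m$, and let $y>0$. With probability at least $1-me^{-y}$,
\begin{equation}\label{eq:master}
 \sum_iX_i\le\sum_i(\E e^{X_i}-I)+y .
\end{equation}
If $0\le Z_i\le u$ are independent of size $m$ and $0<\theta\le1$, then with probability at least $1-2me^{-y}$,
\begin{equation}\label{eq:chernoff}
 \pm\sum_i(Z_i-\E Z_i)\le\theta\sum_i\E Z_i+uy/\theta .
\end{equation}
\end{lem}

\begin{proof}
Tropp \cite[Lemma 3.4]{Tropp} proved that $\E\tr\exp(\sum X_i)\le\tr\exp(\sum\log\E e^{X_i})$ for independent self-adjoint matrices. Add the deterministic summand $-\sum(\E e^{X_i}-I)$. Since $\log A\le A-I$, the right side becomes at most $m$, and Markov's inequality gives \eqref{eq:master}. For \eqref{eq:chernoff}, take $X_i=\pm\theta Z_i/u$ and use $e^{\pm\theta z}-1\le(\pm\theta+\theta^2)z$ on $[0,1]$.
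\end{proof}

\begin{lem}\label{lem:gram}
Let $Q=\mathbf 1_{[0,\eta]}(T)$, and let $w_i\ge0$ be finitely many deterministic weights. There is a random $\Xi\ge0$ with $\E\Xi^2\le\eta(\sum w_i)^2$ such that
\[
 \Big\|\sum_iw_i\,QK_{x_i}\otimes QK_{x_i}\Big\|\le\max_iw_i\,\sup_x\|QK_x\|^2+\Xi .
\]
\end{lem}

\begin{proof}
The left side is the norm of the Gram matrix of the vectors $\sqrt{w_i}\,QK_{x_i}$. Let $\Xi$ be the Hilbert--Schmidt norm of its off-diagonal part, and note that $\E|\langle QK_{x_i},QK_{x_k}\rangle|^2=\tr(T^2Q)\le\eta$ for $i\ne k$.
\end{proof}

The next lemma is an almost sure form of a standard estimate, see \cite{RCR,Bach}.

\begin{lem}\label{lem:single}
Let $K$ have order $b$, and let $0<\delta<1$. There is $C_\delta$ such that, almost surely, for all large $N$,
\[
 \pm(\hT_N-T)\le\delta T+C_\delta(\log N/N)^{1/b}.
\]
\end{lem}

\begin{proof}
Let $\theta=\delta/3$, $\eta=N^{-2-2/b}$ and $y=\log(N^2/\eta)$. Define $u$ and $\la$ by $u=D\la^{-b}/N=\theta^2/y$, so that $\la\asymp(\log N/N)^{1/b}$. Put
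\[
 Y=(T+\la)^{-1/2}\hT_N(T+\la)^{-1/2},\qquad Q=\mathbf 1_{[0,\eta]}(T),\qquad P=I-Q .
\]
The summands of $Y$ have norm at most $u$, and $\E Y\le I$. By \eqref{eq:chernoff}, $\|P(Y-\E Y)P\|\le2\theta$ outside an event of probability $2N^{-2}$. By Lemma \ref{lem:gram} and \eqref{eq:order}, $\|QYQ\|\le2u+N\sqrt\eta/\la=o(1)$ outside an event of probability $N^{-2}$. Positivity of $Y$ then gives $\|PYQ\|^2\le\|PYP\|\|QYQ\|=o(1)$, while $\|(\E Y)Q\|\le\eta/\la=o(1)$. By Borel--Cantelli, $\|Y-\E Y\|\le\delta$ for all large $N$, that is, $\pm(\hT_N-T)\le\delta(T+\la)$.
\end{proof}

\begin{lem}\label{lem:gap}
For a Sobolev kernel or the Kronecker kernel, there is $a\ge1$ such that, almost surely, all nonzero eigenvalues of $\hT_N$ are at least $N^{-a}$ for large $N$. In the Kronecker case $a=1$, for every $\rho$.
\end{lem}

\begin{proof}
In the Kronecker case the eigenvalues are multiples of $1/N$. On a manifold, two of $x_1,\dots,x_N$ lie within distance $N^{-4/d}$ with probability $O(N^{-2})$. So almost surely, for large $N$, there are smooth bumps $\chi_i$ with $\chi_i(x_k)=\delta_{ik}$ and $\|\chi_i\|\le N^{O(1)}$. Then $|c_i|\le\|\chi_i\|\,\|\sum_kc_kK_{x_k}\|$ for all scalars $c_k$. The kernel matrix is therefore bounded below by $N^{-O(1)}$.
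\end{proof}

\begin{lem}\label{lem:bump}
For a Sobolev kernel, let $U\subset W$ be as in Step 2 of the proof of Proposition \ref{prop:holes}, with $N$ large. There is a unit vector $f\in\hh$, supported in $U$, which satisfies $\|T^{-1/2}f\|^2\lesssim t$ and \eqref{eq:bump}.
\end{lem}

\begin{proof}
Note that $t\asymp r^{-2s}$. Rescale a fixed smooth bump to $U$, normalize it in $\hh$, and call it $f$. By scaling, $\|f\|_{L^1}\lesssim r^{s+d/2}$ and $\|f\|_{H^{2s}}\lesssim r^{-s}$. With $g=T^{-1}f$ we have
\[
 \langle u,f\rangle=\int u\,\overline g\,d\rho,\qquad\|T^{-1/2}f\|^2=\|g\|_{L^2}^2\lesssim t .
\]
The operator $(I-\Delta)^s$ is pseudodifferential of order $2s$ \cite{Seeley}, so its kernel is $O(\dist(x,y)^{-d-2s})$ off the diagonal. Since $\dist(U,\xx\setminus W)\gtrsim\ell r$ and $d+4s>3$,
\[
 \|g\|_{L^2(\xx\setminus W)}^2\lesssim r^{2s+d}(\ell r)^{-d-4s}\lesssim t\ell^{-3}.
\]
Thus $|\langle u,f\rangle|^2\lesssim t\|u\|_{L^2(W)}^2+t\ell^{-3}\langle Tu,u\rangle$.

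Let $h$ be the side of a cell, so that $th^{2s}\asymp m^{-1/b}\asymp\ell^{-\beta/b}$. It remains to show that, for arbitrary points $z_\Omega\in\Omega$,
\[
 \|u\|_{L^2(W)}^2\lesssim h^{2s}\|u\|^2+h^d\sum_{\Omega\subset W}|u(z_\Omega)|^2 .
\]
This is a sampling inequality of the type in \cite{NWW}, and we recall the argument. Let $B$ be a cube formed by $m_0^d$ cells. The Bramble--Hilbert lemma, valid also for fractional $s$ \cite{DS}, and the Sobolev embedding give a polynomial $\pi$ of degree less than $s$ with $\sup_B|u-\pi|\lesssim h^{s-d/2}|u|_{H^s(B)}$. If $m_0=m_0(d,s)$ is large, Markov's inequality for polynomials gives $\sup_B|\pi|\le2\max_{\Omega\subset B}|\pi(z_\Omega)|$. Hence
\[
 \|u\|_{L^2(B)}^2\lesssim h^{2s}|u|_{H^s(B)}^2+h^d\sum_{\Omega\subset B}|u(z_\Omega)|^2 .
\]
Sum over a cover of $W$ by such cubes with bounded overlap. The squared seminorms add up to $O(\|u\|^2)$.
\end{proof}

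\end{document}
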